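# Diversifying the Smoothing Error in Nested Estimation: Minimax Rates for Decomposed Portfolios

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hong, Juneja and Liu (2017) split a portfolio into groups of instruments and smooth each group over the few risk factors on which it depends. We ask whether the errors of different groups diversify when both the risk factors and the simulation noise are dependent across groups. Suppose that the scenario law is known and has regular pairwise densities, that payoffs have bounded conditional second moments, and that the pricing functions are Hölder of order $s$. We prove that the minimax integrated squared error for the portfolio loss function, from $n$ one-level samples, is of order $\sum_{i,j}w_iw_j\,n^{-2s/(2s+|\mathcal B_i\cap\mathcal B_j|)}$. Here $w_i$ and $\mathcal B_i$ are the weight and the factor set of group $i$, and the constants do not depend on the number of groups. Without any smoothness, $l$ equally weighted groups with disjoint factor sets are learned at the rate $1/n+1/l$. A spectral filter attains these rates and yields bounds for nested estimation. In the worst case, neither groupwise Nadaraya–Watson smoothing nor any method that sees only the total payoff attains them.

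**Keywords:** nested estimation; decomposition; minimax rate; portfolio risk measurement

## 1. Introduction

Nested estimation is the computation by simulation of

$$\alpha=\mathrm E[g(m(X))],\qquad m(X)=\mathrm E[Y\mid X].\tag{1}$$

In portfolio risk measurement, $X$ is a scenario of $d$ risk factors, $Y$ is a simulated discounted loss, $m$ is the portfolio loss function, and $g$ selects the risk measure. A smoothing approach draws one $Y$ in each of $n$ scenarios, fits $m$, and substitutes the fit into (1).

To cope with a large $d$, Hong et al. (2017) divide the instruments into groups, so that

$$Y=\sum_{i=1}^l w_iY^i,\qquad \mathrm E[Y^i\mid X]=m_i(X^a,\ a\in\mathcal B_i).\tag{2}$$

They smooth each $Y^i$ separately and call $d_e=\max_i|\mathcal B_i|$ the effective dimension. Their convergence theory concerns a single smoother, and they study the decomposition numerically. Applying the rate of Stone (1982) to each group and adding the errors gives $n^{-2s/(2s+d_e)}$ for smoothness $s$, however many groups there are. Yet in their Table 3, the relative error of the decomposed estimator for a quadratic $g$ falls from 5.0% to 1.2% as the number of assets grows from 2 to 20. This suggests two questions.

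1. Do the smoothing errors of different groups diversify, and if so, what replaces $d_e$?
2. Does groupwise smoothing capture the whole gain, and could the gain be had without decomposition?

There are two reasons to doubt that the errors diversify. All groups are evaluated on the same paths, so their noise may be perfectly correlated. The risk factors are also dependent, so the biases of different groups may move together.

We show that they can nevertheless be made to diversify. Assume a known scenario law with regular pairwise densities, bounded conditional second moments, and Hölder pricing functions. Then the minimax integrated squared error for $m$ is of order

$$\sum_{i,j}w_iw_j\,n^{-2s/(2s+|\mathcal B_i\cap\mathcal B_j|)}\tag{3}$$

(Theorem 3.2). Each *pair* of groups contributes the nonparametric rate in the dimension that the two *share*. For $l$ equally weighted disjoint groups, $d_e$ enters only through a term that is divided by $l$. Once $l\ge n$, the entire loss function is learned at the canonical rate $1/n$, even if the pricing functions are merely measurable (Theorem 3.1). The reason is that the part of the error that does not diversify lies in a few directions. These are determined by the scenario law, and the sample locates the loss function along them at a parametric cost.

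Both parts of the second question have a negative answer. For Lipschitz pricing functions and $d_e\ge3$, groupwise Nadaraya–Watson (NW) smoothing has worst-case error at least of order $n^{-2/d_e}$ for every $l$. There are also large portfolios on which every method that sees only $(X,Y)$ has error at least of order $n^{-1/2}$, while decomposition gives $1/n$.

Several other routes to fast nested estimation are known. Multilevel methods (Giles and Haji-Ali 2019) come within logarithms of the canonical rate for $\alpha$, but need repeated inner sampling and do not produce $m$. Sample recycling (Zhang et al. 2022) needs the inner transition densities. Regression (Broadie et al. 2015) and kernel ridge regression (Wang et al. 2024) rely on a good basis or on high smoothness. The closest earlier idea is due to Gordy and Juneja (2010), who show that inner noise diversifies in nested simulation when it is independent across positions. Here the noise may be common to all groups, and a smoothing bias must be diversified as well.

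In statistics, minimax theory for sums of low-dimensional functions assumes that only the total response is seen (Stone 1985, Dalalyan et al. 2014, Ferrere et al. 2026). Cai and Yuan (2011) find a transition to the parametric rate when one mean function is observed at many points per subject, whereas our $l$ functions are unrelated. Our operator is a variant of the one behind additive principal components (Donnell et al. 1994, Guo and Zhang 2019). Separating risks by the size of eigenvalues goes back to Chamberlain and Rothschild (1983). To our knowledge, the rate (3) and the filter that attains it are new.

Section 2 constructs the estimator, and Section 3 analyzes it. Section 4 gives a closed form for Gaussian factors. Section 5 turns to risk measures, Section 6 makes the two comparisons, and Section 7 concludes. The longer proofs are in the appendix.

## 2. A Spectral Approach

### 2.1. Background

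Let $P$ be the law of $X$. We take $P$ as known, since the user of a simulation specifies it. Each $\mathcal B_i$ is nonempty. Write $U^i=(X^a,\ a\in\mathcal B_i)$, let $P_i$ be its law, and put $q_{ij}=|\mathcal B_i\cap\mathcal B_j|$. The weights are positive and sum to one. Short positions are absorbed in the sign of $Y^i$, so errors are measured per unit of gross exposure.

The data are $n$ independent copies of $(X,Y^1,\dots,Y^l)$. With $\|\cdot\|$ the norm of $L^2(P)$, the error of an estimator $\hat m$ of $m=\sum_iw_im_i$ is

$$\mathrm{MISE}(\hat m)=\mathrm E\|\hat m-m\|^2 .$$

Let $\mathcal F_0$ be the class of conditional laws of $(Y^1,\dots,Y^l)$ given $X$ that satisfy (2) and

$$\mathrm E[(Y^i)^2\mid X]\le1\quad\text{for all }i.\tag{4}$$

The dependence among the $Y^i$ is unrestricted. For $s>0$, the class $\mathcal F_s$ requires in addition that each $m_i$ lie in the unit Hölder ball on $[0,1]^{\mathcal B_i}$. That is, its derivatives up to order $\lceil s\rceil-1$ are bounded by one, and those of the highest order are Hölder with exponent $s-\lceil s\rceil+1$ and constant one, in the maximum norm.

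For the matching bounds we use the following condition.

**Assumption 1.** There is a constant $b\ge1$ such that, for all $i$ and $j$:

(a) $U^i$ has a density on $[0,1]^{\mathcal B_i}$ that lies between $1/b$ and $b$;

(b) $(X^a,\ a\in\mathcal B_i\cup\mathcal B_j)$ has a density $p_{ij}$ with $\int p_{ij}^2\le b$.

The assumption involves only pairs of groups, and it asks for no smoothness of the densities. It allows systematic risk, so $\mathrm{Var}[m(X)]$ may stay bounded away from zero as $l$ grows. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constants that depend only on $s$, $d_e$ and $b$.

### 2.2. A Spectral Estimator

Choose closed subspaces $H_i\subseteq L^2(P_i)$. On $H=\bigoplus_iH_i$ define

$$\langle f,f'\rangle=\sum_iw_i\mathrm E[f_i(U^i)f_i'(U^i)],\qquad Af=\sum_iw_if_i(U^i).$$

Choose also a symmetric relation $i\sim j$ on the groups, not necessarily reflexive, and call such pairs *linked*. Linked pairs are those whose joint error we will not try to remove. Take numbers $\delta_i>0$ with $\delta_i\ge\sum_{j\sim i}w_j$, and define self-adjoint operators $D$ and $T$ on $H$ by

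$$(Df)_i=\delta_if_i,\qquad \langle f,Tf'\rangle=\sum_{i\not\sim j}w_iw_j\mathrm E[f_if_j'].$$

Sums over pairs are always over ordered pairs.

Let $(e_{ia})_a$ be an orthonormal basis of $H_i$, and set

$$\kappa_{ij}=\sup_{|\xi|\le1}\sum_{a,c}\big(\mathrm E[\xi(X)e_{ia}(U^i)e_{jc}(U^j)]\big)^2,\qquad \tau^2=\sum_{i\not\sim j}w_iw_j\kappa_{ij}.\tag{5}$$

The supremum is over measurable functions $\xi$. Each inner sum is a squared Hilbert–Schmidt norm, so it does not depend on the bases. Suppose that $\tau<\infty$. Computing in the orthonormal basis $e_{ia}/\sqrt{w_i}$ of $H$ gives $\|T\|_{\rm HS}\le\tau$.

Because $T$ is compact and $D\ge\min_i\delta_i>0$, the positive spectrum of $T-D$ consists of finitely many eigenvalues $\nu_a$, with orthonormal eigenvectors $\varphi_a=(\varphi_{ai})_i$. Let $N=\sum_a\nu_a\langle\cdot,\varphi_a\rangle\varphi_a$ be the positive part of $T-D$, and let $M=2D+N$. The *spectral estimator* is $A\hat f$, where

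$$\hat f=M^{-1}\sum_a\nu_a\hat\theta_a\varphi_a,\qquad \hat\theta_a=\frac1n\sum_{k=1}^n\sum_{i=1}^lw_iY_k^i\varphi_{ai}(U_k^i).\tag{6}$$

Only the sample means $\hat\theta_a$ depend on the data. Each of them pools the payoffs of all groups.

## 3. Convergence Properties

### 3.1. Analysis for a Single Filter

Let $f_i^*$ be the orthogonal projection of $m_i$ on $H_i$. By (2), $\theta_a=\mathrm E\hat\theta_a=\langle f^*,\varphi_a\rangle$. Applying $2|\mathrm E[f_if_j]|\le\|f_i\|^2+\|f_j\|^2$ to the linked pairs, and then $T-D\le N$, gives

$$\|Af\|^2\le\langle f,(D+T)f\rangle\le\langle f,Mf\rangle\qquad\text{for all }f\in H.\tag{7}$$

**3.1.1. Bias.** We have $\mathrm E\hat f=M^{-1}Nf^*$, so $f^*-\mathrm E\hat f=2M^{-1}Df^*$. By (7) and $M^{-1}\le(2D)^{-1}$,

$$\|A(f^*-\mathrm E\hat f)\|^2\le4\langle Df^*,M^{-1}Df^*\rangle\le2\langle f^*,Df^*\rangle.\tag{8}$$

**3.1.2. Variance.** Put $\zeta=\sum_a(\hat\theta_a-\theta_a)\varphi_a$, so that $\hat f-\mathrm E\hat f=M^{-1}N\zeta$. From $0\le N\le M$ we get $N^{1/2}M^{-1}N^{1/2}\le I$. Hence, by (7),

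$$\mathrm E\|A(\hat f-\mathrm E\hat f)\|^2\le\mathrm E\langle\zeta,N\zeta\rangle=\sum_a\nu_a\mathrm{Var}(\hat\theta_a).$$

The functions $\xi_{ij}(X)=\mathrm E[Y^iY^j\mid X]$ are bounded by one, by (4). Define $T'$ like $T$, with $\mathrm E[\xi_{ij}f_if_j']$ in place of $\mathrm E[f_if_j']$. Then $\|T'\|_{\rm HS}\le\tau$. The argument for (7) gives

$$n\mathrm{Var}(\hat\theta_a)\le\langle\varphi_a,(D+T')\varphi_a\rangle=t_a-\nu_a,\qquad t_a=\langle\varphi_a,(T+T')\varphi_a\rangle,$$

where we used $D\varphi_a=T\varphi_a-\nu_a\varphi_a$. Since $\nu_a(t_a-\nu_a)\le t_a^2/4$,

$$\sum_a\nu_a\mathrm{Var}(\hat\theta_a)\le\frac{\|T+T'\|^2_{\rm HS}}{4n}\le\frac{\tau^2}{n}.\tag{9}$$

**3.1.3. Mean Squared Error.** Adding (8) and (9) proves the following.

**Proposition 3.1.** *If $\tau<\infty$, then for every model in $\mathcal F_0$,*

$$\mathrm E\|A\hat f-Af^*\|^2\le2\sum_iw_i\delta_i\|f_i^*\|^2+\frac{\tau^2}{n}.$$

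The variance bound does not involve the number of eigenvectors or the dimensions of the $H_i$.

### 3.2. Analysis without Smoothness

Take $H_i=L^2(P_i)$, link $i$ and $j$ when $q_{ij}\ge1$, and let $\delta_i=\sum_{j\sim i}w_j$. Suppose that for $q_{ij}=0$ the pair $(U^i,U^j)$ has a density $c_{ij}$ with respect to $P_i\otimes P_j$. The expectations in (5) are then the coefficients of $\mathrm E[\xi\mid U^i,U^j]\,c_{ij}$ in the product basis. By Parseval's identity, $\kappa_{ij}\le\int c_{ij}^2\,dP_i\,dP_j$. Define

$$\omega=\sum_{q_{ij}\ge1}w_iw_j,\qquad\kappa=\sum_{q_{ij}=0}w_iw_j\int c_{ij}^2\,dP_i\,dP_j .$$

**Theorem 3.1.** *Suppose that the densities $c_{ij}$ exist and $\kappa<\infty$. Assumption 1 is not needed, and the coordinates of $X$ may take values in any standard Borel spaces. For every model in $\mathcal F_0$, the spectral estimator satisfies*

$$\mathrm{MISE}\le2\omega+\kappa/n.$$

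*Moreover, let $\tilde m_i$ be any estimators of the $m_i$ that take values in $[-1,1]$ and are built from an independent sample. Adding the spectral estimator of the residuals $Y^i-\tilde m_i(U^i)$ to $\sum_iw_i\tilde m_i$ gives*

$$\mathrm{MISE}\le2\sum_{q_{ij}\ge1}w_iw_j\,\mathrm E\|\tilde m_i-m_i\|^2+4\kappa/n.$$

**Proof.** The first bound is Proposition 3.1 with $\|m_i\|\le1$. For the second, condition on the $\tilde m_i$ and apply the proposition to $(Y^i-\tilde m_i(U^i))/2$, which satisfies (4). ∎

For equally weighted disjoint groups, $\omega=1/l$. The second bound then says that the average error of *any* groupwise smoother can be multiplied by $2/l$, at an additive cost of $4\kappa/n$. Under Assumption 1, $\int c_{ij}^2\,dP_i\,dP_j\le b^3$, so $\kappa\le b^3$ for every $l$.

### 3.3. Optimized Mean Squared Error

With smoothness, the joint error of overlapping groups can also be reduced. We split the pricing functions into $d_e+1$ bands of resolution and link fewer pairs in the coarser bands. Put

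$$r_0=1/n,\qquad r_q=n^{-2s/(2s+q)}\ \ (q\ge1),\qquad R_n=\sum_{i,j}w_iw_j\,r_{q_{ij}}.$$

For $s>0$, $R_n$ is the expression (3). For $s=0$, $R_n\asymp1/n+\omega$. The next theorem is proved in Sections A.1 and A.2.

**Theorem 3.2.** *Let $s\ge0$. For all $n$, all weights, all sets $\mathcal B_i$, and every $P$ that satisfies Assumption 1,*

$$\inf_{\hat m}\ \sup_{\mathcal F_s}\ \mathrm{MISE}(\hat m)\asymp R_n .$$

*The infimum is over all estimators, which may depend on $P$ and $s$. A sum of at most $d_e+1$ spectral estimators attains the rate.*

The lower bound holds for each $P$ separately. Within Assumption 1, therefore, dependence among the risk factors does not affect the rate. The following cases, all with equal weights and $s>0$, illustrate the formula.

| Portfolio | Minimax rate |
|---|---|
| $l$ disjoint groups with $d_e$ factors each | $n^{-1}+l^{-1}n^{-2s/(2s+d_e)}$ |
| $l$ groups with $d_e$ factors each, of which $d_0$ are common to all and the rest are private | $n^{-2s/(2s+d_0)}+l^{-1}n^{-2s/(2s+d_e)}$ |
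| One group for every pair among $d$ factors | $n^{-1}+d^{-1}n^{-2s/(2s+1)}+d^{-2}n^{-2s/(2s+2)}$ |

In the first case the rate is canonical exactly when $l\gtrsim n^{d_e/(2s+d_e)}$. In the second, the effective dimension of a large portfolio is the number $d_0$ of common factors.

## 4. Implementation Issues

In general, (6) requires solving an eigenproblem. It depends on the scenario law and the portfolio structure but not on the payoffs, so it uses no inner samples. We do not analyze its cost in general. For single-asset groups in the Black–Scholes model it has a closed form.

Let $\mathcal B_i=\{i\}$ and $w_i=1/l$. Let the standardized log-returns $X$ be normal with correlation matrix $\Sigma$, and suppose that $\rho=\max_{i\ne j}|\Sigma_{ij}|<1$. The orthonormal Hermite polynomials satisfy $\mathrm E[\mathrm{He}_p(X^i)\mathrm{He}_{p'}(X^j)]=\Sigma_{ij}^p1_{\{p=p'\}}$ (Lancaster 1957). Hence $\int c_{ij}^2\,dP_i\,dP_j=1/(1-\Sigma_{ij}^2)$.

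On the coefficients of degree $p$, the operators are $D=I/l$ and $T=(\Sigma^{\circ p}-I)/l$, where $\Sigma^{\circ p}$ is the entrywise power. The estimator of Theorem 3.1 therefore takes three steps.

1. Compute the vectors $\hat\beta_p$ with entries $n^{-1}\sum_kY_k^i\,\mathrm{He}_p(X_k^i)$.
2. Set $\check\beta_p=\psi(\Sigma^{\circ p})\hat\beta_p$, where $\psi(\lambda)=(1-2/\lambda)1_{\{\lambda>2\}}$ acts on the eigenvalues.
3. Return $\hat m(x)=l^{-1}\sum_{p\ge0}\sum_i\check\beta_{pi}\,\mathrm{He}_p(x^i)$.

The eigenvalues of $\Sigma^{\circ p}$ are at most $1+(l-1)\rho^p$, so only degrees with $(l-1)\rho^p>1$ contribute. For $l=100$ and $\rho=0.3$, degrees 0 to 3 suffice. For all payoffs that satisfy (4),

$$\mathrm{MISE}(\hat m)\le\frac2l+\frac1{(1-\rho^2)n}.$$

After scaling, this covers puts, call spreads and digitals. It does not cover unbounded calls. The bound can be compared with $1/n$, the worst-case variance of spending all $n$ samples on pricing the portfolio in a single scenario.

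## 5. Application to Portfolio Risk Measurement

We now return to (1), for the three types of $g$ considered by Hong et al. (2017). Since $|m|\le1$, truncating $\hat m$ to $[-1,1]$ cannot increase its error. Let $\hat\alpha=\int g(\hat m)\,dP$. Replacing this integral by an average over $n$ further scenarios adds $O(1/n)$ to the bounds below. The two theorems of this section are proved in Sections A.3 and A.4.

**Theorem 5.1.** *Let the model be in $\mathcal F_0$. Suppose that $\hat m$ takes values in $[-1,1]$ and $\mathrm{MISE}(\hat m)\le\Delta$.*

*(a) If $g$ is 1-Lipschitz, such as a hockey-stick function, then $\mathrm E(\hat\alpha-\alpha)^2\le\Delta$.*

*(b) Suppose that $m(X)$ has a density bounded by $\bar p$. Let $\alpha(y)$ and $\hat\alpha(y)$ correspond to $g(t)=1_{\{t>y\}}$. Then $\int\mathrm E(\hat\alpha(y)-\alpha(y))^2\,dy\le\bar p\,\Delta$.*

*(c) If $g\in C^2[-1,1]$, then a corrected estimator that uses $6n$ samples has mean squared error at most $C_g(1/n+\Delta^2)$, where $C_g$ depends only on $g$.*

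Theorems 3.1 and 3.2 supply $\Delta$. Without smoothness, the resulting rates are optimal for the quadratic and hockey-stick functions.

**Theorem 5.2.** *Let $P$ satisfy Assumption 1. The minimax mean squared error for $\alpha$ over $\mathcal F_0$ is of order $1/n+\omega^2$ when $g(t)=t^2$, and of order $1/n+\omega$ when $g(t)=t^+$.*

For equally weighted disjoint groups with measurable pricing functions, the canonical rate is thus attainable exactly when $l\gtrsim\sqrt n$ in the quadratic case, and exactly when $l\gtrsim n$ in the hockey-stick case.

**Remark 1.** For $s>0$ we claim optimality for $m$, but not for $\alpha$. Part (b) of Theorem 5.1 is an average over thresholds and gives no bound at a prescribed one. For a single regression function and a fixed threshold, Chen and Gao (2025) prove a minimax lower bound of order $n^{-2s/(2s+1)}$.

## 6. Comparisons

### 6.1. Nadaraya–Watson Estimator

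Let $\tilde m_i(u)$ be the average of the $Y_k^i$ with $|U_k^i-u|_\infty\le h/2$, and zero if there are none. Then $\tilde m=\sum_iw_i\tilde m_i$ is the decomposed estimator of Hong et al. (2017), with the uniform kernel used in every group. It does not use $P$. The following result is proved in Section A.5.

**Proposition 6.1.** *Let $0<h\le1$ and $n\ge2$.*

*(a) Under Assumption 1, there is a $c=c(d_e,b)>0$ such that every model in $\mathcal F_1$ satisfies*

$$\mathrm{MISE}(\tilde m)\lesssim h^2+e^{-cnh^{d_e}}+\sum_{i,j}\frac{w_iw_j}{nh^{q_{ij}}}.$$

*(b) Consider $l$ equally weighted disjoint groups with $d_e$ factors each. For every $h$, there are a $P$ satisfying Assumption 1 with $b=2$ and a model in $\mathcal F_1$ such that*

$$\mathrm{MISE}(\tilde m)\gtrsim(nl)^{-2/(d_e+2)}+n^{-2/d_e}.$$

Groupwise smoothing diversifies even perfectly correlated noise, because different groups average over different paths. For disjoint groups with $d_e=1$, $l\ge\sqrt n$ and $h=n^{-1/2}$, it reaches the canonical rate. It does not diversify the bias. For $d_e\ge3$, it misses the canonical rate in the worst case however large $l$ is.

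### 6.2. Methods Based on the Total Payoff

Regression, kriging and kernel ridge regression, when fitted to the total payoff, see only the pairs $(X_k,Y_k)$. The next result, proved in Section A.6, applies to all such methods, even if they know $P$ and the sets $\mathcal B_i$.

**Proposition 6.2.** *Let $\mathcal B_i=\{i\}$ and $w_i=1/l$. In each case below, there is a $P$ satisfying Assumption 1 with $b=2$ for which the stated bound holds for every estimator based on $(X_k,Y_k)_{k\le n}$. The worst case is over models with affine $m_i$ that belong to every $\mathcal F_s$, and $c>0$ is an absolute constant.*

*(a) If $l$ is a multiple of $\lceil n^{1/2}\rceil$, the worst-case MISE is at least $cn^{-1/2}$.*

*(b) If $l$ is a multiple of $\lceil n^{2/3}\rceil$, the worst-case mean squared error for $\alpha$ with $g(t)=t^+$ is at least $cn^{-2/3}$.*

In both cases, Theorems 3.2 and 5.1 give $O(1/n)$ when the group payoffs are recorded. The individual payoffs therefore carry information that knowledge of the additive structure cannot replace.

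## 7. Conclusions

With a known scenario law and regular pairwise densities, the difficulty of learning a decomposed portfolio is governed by the factors that pairs of groups share. The number of groups can substitute for smoothness and for low dimension. Groupwise kernel smoothing obtains part of this gain, and a spectral filter obtains all of it. The minimax rate for an unknown scenario law remains open, as do the optimal rates for $\alpha$ when $s>0$.

## Appendix

We use the following standard fact (Tsybakov 2009, Chapter 2). If two laws have Kullback–Leibler divergence at most $k$, then the two error probabilities of any test between them sum to at least $e^{-k}/2$. The divergence is at most the logarithm of the second moment of the likelihood ratio.

### A.1. Upper Bound in Theorem 3.2

The case $s=0$ is Theorem 3.1 with $\kappa\le b^3$, so let $s>0$. For $q=1,\dots,d_e$, let $h_q$ be the power of two in $(\tfrac12n^{-1/(2s+q)},\,n^{-1/(2s+q)}]$. Let $V_i^q$ be the space of piecewise polynomials of degree at most $\lceil s\rceil-1$ on the partition of $[0,1]^{\mathcal B_i}$ into cubes of side $h_q$. Put $V_i^0=L^2(P_i)$ and $V_i^{d_e+1}=\{0\}$.

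These spaces decrease in $q$. Let $H_i^q$ be the orthogonal complement of $V_i^{q+1}$ in $V_i^q$, and let $f_i^q$ be the projection of $m_i$ on $H_i^q$. Then $m_i=\sum_{q=0}^{d_e}f_i^q$.

For band $q$, use (6) with the spaces $H_i^q$, link $i$ and $j$ when $q_{ij}>q$, and take $\delta_i=1/n+\sum_{j\sim i}w_j$. It suffices to show that both terms in Proposition 3.1 are $\lesssim R_n$. Note that $r_q$ is nondecreasing in $q$, so $R_n\ge1/n$.

*Bias.* Always $\|f_i^q\|\le1$, and no pair is linked when $q=d_e$. For $q<d_e$, Taylor's theorem gives

$$\|f_i^q\|^2\le\mathrm{dist}^2(m_i,V_i^{q+1})\lesssim h_{q+1}^{2s}\le r_{q+1}.$$

Linked pairs have $r_{q+1}\le r_{q_{ij}}$. The first term is therefore $\lesssim1/n+\sum_{i\sim j}w_iw_jr_{q_{ij}}\lesssim R_n$.

*Variance.* For $q=0$, Section 3.2 gives $\tau^2\le b^3$. For $q\ge1$, write $h=h_q$. Enlarging $H_i^q$ to $V_i^q$ can only increase $\kappa_{ij}$. Choose an orthonormal basis of $V_i^q$ cube by cube. Each cube carries a bounded number of basis functions. By Assumption 1(a) and the equivalence of norms on polynomials, each of these is $\lesssim h^{-|\mathcal B_i|/2}$ in absolute value. Hence

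$$\kappa_{ij}\lesssim h^{-|\mathcal B_i|-|\mathcal B_j|}\sum_{Q,Q'}\Pr(U^i\in Q,\ U^j\in Q')^2 .$$

The nonempty events in this sum correspond to the cubes of side $h$ in $[0,1]^{\mathcal B_i\cup\mathcal B_j}$. By the Cauchy–Schwarz inequality, the sum is at most $h^{|\mathcal B_i\cup\mathcal B_j|}\int p_{ij}^2$. Thus $\kappa_{ij}\lesssim h^{-q_{ij}}$. An unlinked pair has $q_{ij}\le q$, so

$$\kappa_{ij}/n\lesssim n^{q_{ij}/(2s+q)-1}\le r_{q_{ij}}.$$

This gives $\tau^2/n\lesssim R_n$. ∎

### A.2. Lower Bound in Theorem 3.2

Fix $q\in\{0,\dots,d_e\}$. It suffices to prove a lower bound of order $r_q\sum_{q_{ij}=q}w_iw_j$. Let $S$ range over the $q$-element sets contained in some $\mathcal B_i$, and put $W_S=\sum_{i:\,S\subseteq\mathcal B_i}w_i$. Then

$$\sum_SW_S^2=\sum_{i,j}w_iw_j\binom{q_{ij}}{q}\ge\sum_{q_{ij}=q}w_iw_j.\tag{A.1}$$

For $q\ge1$, divide $[0,1]^S$ into cubes $Q$ of side $h=1/\lceil n^{1/(2s+q)}\rceil$. Fix a nonzero smooth function with compact support in $(0,1)^q$ and bounded by one, and let $\psi_{SQ}$ be its translate and dilate to $Q$. For $q=0$, use the single function $\psi_{SQ}=1$ and $h=1$.

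Put $\gamma=c_0\sqrt{r_q}$, so that $n\gamma^2h^q\le c_0^2$. For signs $\theta_{SQ}$ and independent standard normal variables $\varepsilon_S$, define

$$Z_S=\gamma\sum_Q\theta_{SQ}\psi_{SQ}(X)+\tfrac12\varepsilon_S,\qquad Y^i=2^{-d_e}\sum_{S\subseteq\mathcal B_i}Z_S .$$

The last sum has at most $2^{d_e}$ terms, and $\gamma\le2^sc_0h^s$. For a small $c_0=c_0(s,d_e,b)$, every such model lies in $\mathcal F_s$. Its loss function is $m=2^{-d_e}\gamma\sum_{S,Q}W_S\theta_{SQ}\psi_{SQ}$.

Give the signs the uniform prior, and reveal all the $Z_S$, which can only lower the Bayes risk. The likelihood factorizes over $(S,Q)$, so the signs are independent under the posterior. The Bayes risk is the integrated posterior variance of $m$, namely

$$4^{-d_e}\gamma^2\sum_{S,Q}W_S^2\,\|\psi_{SQ}\|^2\,\mathrm E\big[\mathrm{Var}(\theta_{SQ}\mid\text{data})\big].$$

Given the scenarios, the information on $\theta_{SQ}$ is that of one $N(\lambda\theta_{SQ},1)$ observation, with $\lambda^2=4\gamma^2\sum_k\psi_{SQ}(X_k)^2$. By Assumption 1(a), $\mathrm E\lambda^2\le4bc_0^2$. Taking $c_0^2\le1/(8b)$ makes $\lambda\le1$ with probability at least $1/2$. The expected posterior variance is then at least an absolute constant. Assumption 1(a) also gives $\sum_Q\|\psi_{SQ}\|^2\gtrsim1$, and (A.1) completes the proof. ∎

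### A.3. Proof of Theorem 5.1

Part (a) follows from $|\hat\alpha-\alpha|\le\|\hat m-m\|$.

For (b), fix the data. Let $F$ and $\hat F$ be the distribution functions of $m(X)$ and $\hat m(X)$. Up to a null set of pairs $(u,y)$, $u$ lies between $F(y)$ and $\hat F(y)$ exactly when $y$ lies between the quantiles $F^{-1}(u)$ and $\hat F^{-1}(u)$. Call this set of pairs $E$. Since $|u-F(y)|\le\bar p\,|F^{-1}(u)-y|$,

$$\frac12\int(\hat F-F)^2dy=\iint_E|u-F(y)|\,du\,dy\le\frac{\bar p}2\int_0^1(\hat F^{-1}-F^{-1})^2du\le\frac{\bar p}2\|\hat m-m\|^2 .$$

The last step holds because the quantile coupling minimizes the mean squared distance. Now take expectations.

For (c), use $n$ fresh samples to form the usual one-step correction

$$\check\alpha=\hat\alpha+\frac1n\sum_kg'(\hat m(X_k))\,(Y_k-\hat m(X_k)).$$

Given $\hat m$, its bias is at most $\frac12\|g''\|_\infty\|\hat m-m\|^2$ and its variance is at most $4\|g'\|_\infty^2/n$. Hence

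$$\mathrm E|\check\alpha-\alpha|\le\tfrac12\|g''\|_\infty\Delta+2\|g'\|_\infty/\sqrt n .$$

Take the median of three independent copies, with errors $e_1,e_2,e_3$. At least two of the $|e_a|$ are as large as the absolute error of the median. Its squared error is therefore at most $|e_1e_2|+|e_1e_3|+|e_2e_3|$, whose mean is $3(\mathrm E|\check\alpha-\alpha|)^2$. ∎

### A.4. Proof of Theorem 5.2

The upper bounds follow from Theorems 3.1 and 5.1, with $n$ replaced by $\lfloor n/6\rfloor$ in the quadratic case. They are trivial for $n<6$.

For the term $1/n$ in the lower bounds, let all $Y^i$ equal one $\pm1$ variable that is independent of $X$ and has mean $1/2$ or $1/2+1/(4\sqrt n)$. The two samples have bounded divergence, and the two values of $\alpha$ differ by at least $1/(4\sqrt n)$.

For the other term, put $W_a=\sum_{i:\,a\in\mathcal B_i}w_i$, so that $\sum_aW_a^2\ge\omega$ by (A.1). Consider $Y^i=d_e^{-1}\sum_{a\in\mathcal B_i}Z_a$ under two hypotheses.

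* Under the null, the $Z_a$ are independent fair signs, drawn afresh for each sample. Then $m=0$ and $\alpha=0$.
* Under the alternative, $Z_a=f_a(X^a)$. The function $f_a$ is drawn once, by assigning independent fair signs to $K$ equal subintervals of $[0,1]$.

The two laws of the data can be coupled to agree unless two scenarios share a subinterval in some coordinate. This has probability at most $n^2db/K$.

Under the alternative, $m(x)$ has, for each $x$, the law of $\zeta=d_e^{-1}\sum_aW_a\varepsilon_a$ with independent fair signs $\varepsilon_a$. The values $m(x)$ and $m(x')$ are independent unless $x$ and $x'$ share a subinterval in some coordinate. So $\alpha$ has prior mean $\mu=\mathrm Eg(\zeta)$ and prior variance at most $db/K$.

We may assume that the estimator takes values in $[0,1]$. Letting $K\to\infty$, its worst-case mean squared error is at least

$$\tfrac12\mathrm E_{\rm null}\big[\hat\alpha^2+(\hat\alpha-\mu)^2\big]\ge\mu^2/4 .$$

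For $g(t)=t^2$, we have $\mu\ge\omega/d_e^2$. For $g(t)=t^+$, Hölder's inequality and $\mathrm E\zeta^4\le3(\mathrm E\zeta^2)^2$ give

$$\mu=\tfrac12\mathrm E|\zeta|\ge\frac{(\mathrm E\zeta^2)^{3/2}}{2(\mathrm E\zeta^4)^{1/2}}\ge\frac{\sqrt{\omega/12}}{d_e}.\qquad∎$$

### A.5. Proof of Proposition 6.1

(a) Evaluate $\tilde m$ at an independent scenario $X_0$. Let $I_{ik}$ indicate that sample $k$ lies in the window of group $i$, and let $K_{ik}$ be its NW weight. Given $X_0$, the window has probability $p_i\ge(h/2)^{|\mathcal B_i|}/b$.

Given all scenarios, the bias of group $i$ is at most $h/2$ if its window is occupied, and at most one otherwise. Jensen's inequality over $i$ gives the first two terms. By (4), the conditional variance of $\tilde m(X_0)$ is at most $\sum_{i,j}w_iw_j\sum_kK_{ik}K_{jk}$.

Put $n_i=\sum_{k\ge2}I_{ik}$. Given $X_0$, this count is binomial and independent of the first sample, and

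$$\mathrm E[(1+n_i)^{-2}\mid X_0]\le2\,\mathrm E\big[\{(1+n_i)(2+n_i)\}^{-1}\mid X_0\big]\le2/(np_i)^2 .$$

By the Cauchy–Schwarz inequality,

$$\mathrm E\sum_kK_{ik}K_{jk}=n\,\mathrm E\frac{I_{i1}I_{j1}}{(1+n_i)(1+n_j)}\lesssim\frac{\mathrm E[I_{i1}I_{j1}]}{n\,h^{|\mathcal B_i|+|\mathcal B_j|}}.$$

Using $2p_{ij}(x)p_{ij}(x')\le p_{ij}(x)^2+p_{ij}(x')^2$, we get $\mathrm E[I_{i1}I_{j1}]\le h^{|\mathcal B_i\cup\mathcal B_j|}\int p_{ij}^2$. This gives the third term.

(b) Put $\eta=1/\lceil4/h\rceil\in[h/5,h/4]$ and $\chi(u)=\sin(2\pi u_1/\eta)$. To generate a scenario, draw a fair sign $Z$, and then draw the $U^i$ independently with density $1+Z\chi$. The marginals are uniform, and $p_{ij}=1+\chi\otimes\chi$ for $i\ne j$. So Assumption 1 holds with $b=2$.

If $nh^{d_e}<1$, take $Y^i\equiv1$. Every window is empty with probability at least $(1-1/n)^n\ge1/4$, so $\mathrm{MISE}\ge1/16$.

If $nh^{d_e}\ge1$, take $m_i=\eta\chi/(2\pi)$ and $Y^i=m_i+\varepsilon^i/2$, with independent standard normal $\varepsilon^i$. A window has length at least $h/2$ in its first coordinate, so the average of $\chi$ over it is at most $2\eta/(\pi h)\le1/(2\pi)$ in absolute value. The bias $\beta=\mathrm E\tilde m_i-m_i$ is the same for all groups, and

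$$\int\beta\chi\le\frac\eta{2\pi}\Big(\frac1{2\pi}-\frac12\Big)<0.$$

Conditioning on $Z$ in the evaluation scenario gives

$$\mathrm{MISE}\ge\mathrm E\Big(\frac1l\sum_i\beta(U^i)\Big)^2\ge\Big(\int\beta\chi\Big)^2\gtrsim h^2 .$$

Next, let $n_0$ be the number of samples in one window. The noise contributes

$$\frac1{4l}\mathrm E\frac{1_{\{n_0\ge1\}}}{n_0}\ge\frac{\Pr(n_0\ge1)^2}{4l\,\mathrm En_0}\gtrsim\frac1{lnh^{d_e}}.$$

Finally, $h^2+1/(lnh^{d_e})\ge(nl)^{-2/(d_e+2)}$ and $h^2\ge n^{-2/d_e}$. ∎

### A.6. Proof of Proposition 6.2

Divide the groups into $J$ sectors of equal size, and put $\chi(u)=2u-1$. In each scenario, sector $a$ draws an independent fair sign $Z_a$. Its factors are then drawn independently with density $1+Z_a\chi$. Assumption 1 holds with $b=2$.

Let $F_a$ be the average of $\chi(X^i)$ over sector $a$. The $F_a$ are independent, identically distributed, symmetric and bounded by one. Since $\mathrm E[F_a\mid Z_a]=Z_a/3$, we have $v=\mathrm EF_a^2\in[1/9,1]$.

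For $i$ in sector $a$, let $Y^i=(\theta_a\chi(X^i)+\varepsilon)/2$, where $|\theta_a|\le1$ and one standard normal $\varepsilon$ is shared by all groups. These models lie in every $\mathcal F_s$, and

$$2Y=G_\theta+\varepsilon,\qquad G_\theta=\frac1J\sum_a\theta_aF_a .$$

(a) Take $J=\lceil n^{1/2}\rceil$ and $\theta\in\{-1,1\}^J$. Projecting an estimator on the span of the orthogonal $F_a$ defines coefficients $\hat\theta_a$ with

$$\|\hat m-m\|^2\ge\frac v{4J^2}\sum_a(\hat\theta_a-\theta_a)^2 .$$

Changing one sign changes the law of $(X_k,Y_k)_{k\le n}$ by a divergence of $2nv/J^2\le2$. Under the uniform prior, each $\mathrm E(\hat\theta_a-\theta_a)^2$ is therefore at least an absolute constant. The worst-case MISE is at least a constant times $1/J$.

(b) Take $J=\lceil n^{2/3}\rceil$, and test $\theta=0$ against the uniform mixture over $\{-1,1\}^J$. For sign vectors, $|G_\theta|\le1$, $\mathrm EG_\theta^4\le3/J^2$, and $\mathrm E[G_\theta G_{\theta'}]=v\,\theta\cdot\theta'/J^2$. Since $e^x\le1+x+x^2$ on $[-1,1]$, the second moment of the likelihood ratio satisfies

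$$\mathrm E_{\theta,\theta'}\big(\mathrm E\,e^{G_\theta G_{\theta'}}\big)^n\le e^{3n/J^2}\,\mathrm E_{\theta,\theta'}e^{nv\,\theta\cdot\theta'/J^2}\le\exp\Big(\frac{3n}{J^2}+\frac{n^2}{2J^3}\Big)\le e^{7/2}.$$

Every test thus errs with probability at least an absolute constant. At $\theta=0$ we have $\alpha=0$. For every sign vector, Hölder's inequality gives

$$\alpha=\tfrac14\mathrm E|G_\theta|\ge\frac{(v/J)^{3/2}}{4(3/J^2)^{1/2}}\ge\frac{c}{\sqrt J}.$$

The worst-case mean squared error is therefore at least a constant times $1/J$. ∎

## References

Broadie M, Du Y, Moallemi CC (2015) Risk estimation via regression. *Oper. Res.* 63(5):1077–1097.

Cai TT, Yuan M (2011) Optimal estimation of the mean function based on discretely sampled functional data: Phase transition. *Ann. Statist.* 39(5):2330–2355.

Chamberlain G, Rothschild M (1983) Arbitrage, factor structure, and mean-variance analysis on large asset markets. *Econometrica* 51(5):1281–1304.

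Chen X, Gao WY (2025) Thin sets are not equally thin: Minimax learning of submanifold integrals. arXiv:2507.12673.

Dalalyan A, Ingster Y, Tsybakov AB (2014) Statistical inference in compound functional models. *Probab. Theory Related Fields* 158:513–532.

Donnell DJ, Buja A, Stuetzle W (1994) Analysis of additive dependencies and concurvities using smallest additive principal components. *Ann. Statist.* 22(4):1635–1668.

Ferrere B, Gamboa F, Loubes J-M (2026) Minimax additive regression under unknown dependent designs. arXiv:2609.39212.

Giles MB, Haji-Ali A-L (2019) Multilevel nested simulation for efficient risk estimation. *SIAM/ASA J. Uncertainty Quantification* 7(2):497–525.

Gordy MB, Juneja S (2010) Nested simulation in portfolio risk measurement. *Management Sci.* 56(10):1833–1848.

Guo Z, Zhang C-H (2019) Extreme eigenvalues of nonlinear correlation matrices with applications to additive models. arXiv:1904.12897.

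Hong LJ, Juneja S, Liu G (2017) Kernel smoothing for nested estimation with application to portfolio risk measurement. *Oper. Res.* 65(3):657–673.

Lancaster HO (1957) Some properties of the bivariate normal distribution considered in the form of a contingency table. *Biometrika* 44:289–292.

Stone CJ (1982) Optimal global rates of convergence for nonparametric regression. *Ann. Statist.* 10(4):1040–1053.

Stone CJ (1985) Additive regression and other nonparametric models. *Ann. Statist.* 13(2):689–705.

Tsybakov AB (2009) *Introduction to Nonparametric Estimation* (Springer, New York).

Wang W, Wang Y, Zhang X (2024) Smooth nested simulation: Bridging cubic and square root convergence rates in high dimensions. *Management Sci.* 70(12).

Zhang K, Feng BM, Liu G, Wang S (2022) Sample recycling for nested simulation with application in portfolio risk measurement. arXiv:2203.15929.
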